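# For Manifold Learning, Weight Decay Need Not Yield a Hash Function, Even with Exponentially Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dikkala, Kaplun and Panigrahy proposed that a classifier trained with weight decay acts as a geometry sensitive hash (GSH): its penultimate layer maps each class manifold, seen or unseen, close to a single point. Their analysis uses $s^{O(\log(1/\varepsilon))}$ training manifolds, where $s$ is the dimension of the manifold identifier. We show that when their network is wide, $2^{\Omega(s)}$ manifolds do not suffice, however the weight decay is tuned. This is optimal up to the constant in the exponent. Our manifolds are linear, and the identifier carries a constant fraction of the input energy. Yet two points of an unseen manifold are represented almost as far apart as points of different manifolds. This happens even as all training manifolds collapse to points, and even if the raw input was an excellent hash. The result covers square and cross-entropy losses. For the square loss, a variance penalty repairs the example once its weight is raised by a factor $\Theta(s)$, and this factor is necessary.

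## 1 Introduction

Classifiers are often trained for the sake of their penultimate layer, in the hope that it will cluster classes absent from training. Dikkala, Kaplun and Panigrahy [DKP21] formalized this hope. In their model an input is generated from a class identifier $\gamma$ and a nuisance parameter $\theta$. They argue that a regularized three-layer network keeps $\gamma$ and discards $\theta$, and call the resulting representation a geometry sensitive hash.

As a running example, suppose each species of animal is photographed against a few habitual backgrounds. The background varies within a species, so a hash must discard it. A classifier may prefer to store a list of backgrounds for each species. One might expect this strategy to become too expensive as the number of species grows, or too inaccurate as the loss approaches zero. We show that neither need happen.

We measure a representation by its *hashing ratio* $\rho$, the mean squared distance between classes divided by the variance within a class. A good hash has large $\rho$. A representation whose law is independent of the class has $\rho=2$.

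**Our contributions.**

- We construct linear manifolds on which weight decay gives $\rho\le 2+\epsilon$ after training on $2^{\Omega(s)}$ classes, simultaneously for all regularization strengths that give a nontrivial fit.
- We show that training can destroy a hash. The input can have an arbitrarily large constant ratio while the trained representation has ratio near $2$. As the weight decay vanishes, its ratio on the training manifolds nevertheless tends to infinity.
- We find the learned representation in closed form for a wide range of weight decay. This determines, up to a constant factor, how heavily a variance penalty must be weighted.

### 1.1 Related Work

The closest work is [DKP21]. Our example shows that the conclusions of its two main theorems fail for wide networks. Section 7 gives the precise comparison.

A large hashing ratio is a form of neural collapse [PHD20]. Galanti, György and Hutter [GGH22a, GGH22b] derive guarantees on new classes from collapse on training classes, with error terms depending on the complexity of the feature map. They do not show that training makes these terms small. Hui, Belkin and Nakkiran [HBN22] give experimental limitations of collapse, and observe that collapse on coarse labels erases finer ones. Our old and new classes have the same distribution.

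That norm minimization can prefer undesirable features is a known idea [SRKL20, XJG+23]. Wald et al. [WYSC22] prove that interpolation can preclude invariance when the dimension exceeds the sample size. For linear invariant risk minimization, Rosenfeld et al. [RRR21] prove a lower bound on the number of environments that is linear in the spurious dimension. Our number of classes is exponential in the entire input dimension.

Our classes are in the spirit of multi-view data [AL23]. We use the arc-cosine kernel [CS09], Fourier analysis of kernels on the cube [YS19], the factorization formula for the nuclear norm [SRJ04], and the method of dual certificates [CR09].

### 1.2 Notational Preliminaries

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants may depend on the parameters $\tau,\alpha,q$ below, and $o(1)$ refers to $m\to\infty$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le d^{O(1)}Y$. Since we will have $d=\Theta(\log m)$, this hides polylogarithmic factors in $m$.

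## 2 A Formal Framework for GSH

We follow [DKP21]. A manifold $M_\gamma$ consists of unit vectors $f(\gamma,\theta)\in\mathbb R^d$, where $\gamma\in S^{s-1}$ is fixed and $\theta$ ranges over a subset of $\mathbb R^k$. It is *linear* if $f$ is. An analytic map $g$ of bounded norm satisfies $g(f(\gamma,\theta))=\gamma$. A family is *$\tau$-separated* if distinct identifiers have inner product at most $\tau$. Each manifold carries a distribution $\mathcal D(M)$.

**Train Data Generation.** We draw $m$ manifolds independently from a distribution $\mathcal M$, and $n$ labelled points from each. The other manifolds are *unseen*.

Let $V_M(r)$ be the total variance of a representation $r$ under $\mathcal D(M)$. Averaging over unseen manifolds, define
$$\rho(r)=\frac{\operatorname{avg}_{M\ne M'}\mathbb E_{x\sim\mathcal D(M),\,x'\sim\mathcal D(M')}\|r(x)-r(x')\|^2}{\operatorname{avg}_M V_M(r)} .$$
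The $(\varepsilon,\rho)$-hashing property of [DKP21] asks that these variances be at most $\varepsilon$ and these mean squared distances at least $\rho\varepsilon$. It therefore requires $\rho\le\rho(r)$.

**Theorem 1 (Informal).** *For all $\tau,\epsilon\in(0,1)$ there is $c>0$ such that whenever $1/c\le m\le 2^{cs}$, some $\tau$-separated family of linear manifolds has the following property. With high probability, every wide network that minimizes loss plus weight decay, of any strength, and fits the data nontrivially has $\rho(r)\le2+\epsilon$.*

By volume comparison, a $\tau$-separated family has at most $(1+2/\sqrt{2-2\tau})^s$ members. So only the constant $c$ can be improved.

## 3 Theoretical Results

**The Architecture.** As in [DKP21], the representation is $r(x)=B\sigma(C(x,b))$ and the output is $\hat y=Ar\in\mathbb R^m$. Here $\sigma$ is the ReLU and $b\in[1,d]$ is an appended constant. The frozen matrix $C$ has $D$ independent $\mathcal N(0,I/D)$ rows, and $B$ has $T$ rows.

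**The Loss Function.** The objective is
$$L+\lambda_1\|A\|_F^2+\lambda_2\big(\|B\|_F^2+\omega V_{\rm reg}(r)\big).\tag{1}$$
The term $V_{\rm reg}$ averages the unbiased sample variances of the training classes. The two objectives in [DKP21] have $\omega=0$ and $\omega=1$. For an example of class $l$, the balanced square loss and the cross-entropy are
$$\tfrac12(1-\hat y_l)^2+\tfrac1{2(m-1)}\sum_{j\ne l}\hat y_j^2\qquad\text{and}\qquad\log\Big(1+\sum_{j\ne l}e^{\hat y_j-\hat y_l}\Big),$$
and $L$ is the sample average of one of them. The best constant predictor has square loss $1/4$. Put $\lambda=2\sqrt{m\lambda_1\lambda_2}$.

**The Hard Family.** Fix $\tau,\alpha\in(0,1)$ and $q=2^h\ge16$. Let $s=\lfloor\alpha k/(1-\alpha)\rfloor$ and $d=s+k$, where $k$ is the least multiple of $q$ for which
$$e^{-s\tau^2/2}\le m^{-9},\qquad e^{-k/(8q)}\le m^{-4}.$$
Give coordinate $u$ weight $p_u=p$ if $u\le s$ and $p_u=p'=q^2p$ otherwise, with $sp+kp'=1$. Identify $z\in\{\pm1\}^d$ with the unit vector $x=(\sqrt{p_u}z_u)_u$. Put $a^2=sp$, which is bounded away from $0$ and $1$.

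To draw a class, take a uniform $\zeta\in\{\pm1\}^d$. Independently, label the last $k$ coordinates by $\ell(u)\in\mathbb F_2^h$, uniformly subject to using each label $k/q$ times. Set $\ell(u)=0$ for $u\le s$. The class is uniform on the $q$ *views*
$$z^v_u=\zeta_u(-1)^{\langle\ell(u),v\rangle},\qquad v\in\mathbb F_2^h .$$
They lie on the linear manifold $\{(a\gamma,\theta):\|\theta\|^2=1-a^2\}$, where $\gamma=\zeta_{[s]}/\sqrt s$. The inverse is $g(x)=x_{[s]}/a$. Let $\mathcal M$ be uniform on $m^4$ independently drawn classes.

**Theorem 2 (Weight Decay Does Not Hash).** *There is a constant $K$ such that for every large $m$, some outcome $\mathcal M$ is $\tau$-separated and has the following property. Let $n\ge d^K$, $D\ge m^K$ and $T\ge m$. With probability $1-o(1)$, the following hold for all $\lambda_1,\lambda_2>0$, all $\omega\in[0,k]$ and all global minimizers of (1).*

*(a) For the square loss, if $L\le1/5$, then*
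$$\rho(r)\le\frac{2q}{(q-1)(1-\alpha)}+o(1).$$
*If also $\lambda\ge1/m$, then $V_M(r)$ is $1+o(1)$ times its average on all but an $o(1)$ fraction of unseen manifolds.*

*(b) For the square loss, if $\lambda\le e^{-\log^3d}$, then $L=o(1)$ and $\rho(r)\le\frac{2q}{q-1}+o(1)$. As $\lambda\to0$, the same ratio computed on the training manifolds tends to infinity.*

*(c) For cross-entropy, if $AB\ne0$, then $\rho(r)\le 2q/(q-11)$.*

*(d) The input itself has ratio $\frac{2q}{q-1}\big(1+\frac{\alpha}{(1-\alpha)q^2}\big)+o(1)$.*

Theorem 1 follows by taking $\alpha$ small and $q$ large, and padding $\gamma$ and $x$ with zeros. Taking $\alpha$ near $1$ in (b)–(d) shows that training can destroy a hash.

**Theorem 3 (The Range of $\omega$ Is Tight).** *On the same event, there are $\omega=O(k)$ and $\lambda>0$ for which every square-loss minimizer has $1/\rho(r)=o(1)$.*

**Proof Overview.** The hashing ratio is determined by the fraction of the variance of $r$ carried by Fourier characters that are constant on every class. For $\lambda\ge1/m$, a dual certificate shows that these variances follow a soft-thresholding rule. The rule never prefers an invariant character to another of the same degree. For smaller $\lambda$, we show that the outputs have no dominant direction, so the few cheap invariant characters carry little variance. A separate argument shows that the total variance is much larger, even at interpolation.

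## 4 Properties of the Architecture

We write $\mathbb E$ for the uniform average on the cube and $\mathbb E_M$ for the average over a class. The averages over the $qm$ training views and over the $mn$ examples are $\hat{\mathbb E}$ and $\tilde{\mathbb E}$.

Let $\chi_S(z)=\prod_{u\in S}z_u$, $\chi=(\chi_S)_S$ and $\bar\chi_S(M)=\mathbb E_M\chi_S$. The *type* of $S$ is $(|S\cap[s]|,|S\setminus[s]|)$. Let $\mathcal I$ consist of the nonempty sets containing none or all of the last $k$ coordinates.

**Lemma 4 (Class Averages).** *Over a random class, the variables $\bar\chi_S$ are orthogonal. Their second moments $\beta_S$ equal $1$ on $\mathcal I\cup\{\emptyset\}$, and otherwise $|\beta_S-1/q|\le2/k$. If $c_S$ depends only on the type, then for every class $M$ and each of its views $z$,*
$$\sum_Sc_S\bar\chi_S(M)\chi_S(z)=\sum_Sc_S\bar\chi_S(M)^2=\sum_Sc_S\beta_S.\tag{2}$$

### 4.1 Kernel View of the Random Layer

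The expected kernel of the first layer is $\kappa(\langle x,x'\rangle)$, where [CS09]
$$\kappa(t)=(1+b^2)\,\hat\sigma\Big(\frac{b^2+t}{1+b^2}\Big)=\sum_j\kappa_jt^j,\qquad\hat\sigma(y)=\frac{\sqrt{1-y^2}+(\pi-\arccos y)y}{2\pi}.$$
Consider the walk on subsets that starts at $\emptyset$ and at each step toggles one coordinate, chosen with probabilities $p_u$. Let $P_j$ be its law after $j$ steps. Then
$$\kappa(\langle x,x'\rangle)=\sum_S\mu_S\chi_S(z)\chi_S(z'),\qquad\mu_S=\sum_j\kappa_jP_j(S).$$
Put $\Lambda_0=\operatorname{diag}(\mu_S)$ and $\|f\|_\kappa^2=\sum_S\hat f(S)^2/\mu_S$.

**Lemma 5 (Spectrum).**

1. *All $\kappa_j\ge0$, and $\kappa_j\gtrsim1$ for $j\le d^2$. Also $\sum_S\mu_S\le d^2$, $\mu_S\ge e^{-O(d)}$, $\mu_{\{u\}}\ge p_u/4$, and $\mu_S\le p_u/2$ for $u\in S$.*
2. *For $1\le R\le m^2$, there is a union of types $\mathcal S$ with $R\le|\mathcal S|\lesssim R$ on which $\mu_S\gtrsim1/R$.*
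3. *For some $c_1>0$ and all $i\le d$, we have $\sum_{S\in\mathcal I,|S|>i}\mu_S\lesssim e^{-c_1i}$.*
4. *If $S\in\mathcal I$ and $\mu_S\ge1/m$, then $S\subseteq[s]$, and $\mu_{S'}\ge q^2\mu_S/4$ for all $S'\not\subseteq[s]$ with $|S'|=|S|$.*

Fix $c_2>0$ so that at most $m^{1/6}$ sets have size at most $c_2d$. Then fix $\delta\in(0,1/24]$ with
$$\sum_{S\in\mathcal I,\ |S|>c_2d}\mu_S\lesssim m^{-4\delta}.\tag{3}$$

Write $\sigma(C(x,b))=\Psi\chi(z)$. Let $\mathcal V$ be the span of the functions $\langle\Psi\chi(z'),\Psi\chi(\cdot)\rangle$ over training views $z'$.

**Lemma 6 (A Good Event).** *Some outcome $\mathcal M$ is $\tau$-separated and satisfies the following with probability $1-o(1)$.*

1. *Let $Q_M(f)$ be $\mathbb E_Mf^2$ or $(\mathbb E_Mf)^2$, with mean $Q(f)$ over a random class. Average over the $m'=m$ training classes or the $m'=m^4-m$ unseen ones. For all $f$ and all $\nu\ge1/m'$,*
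$$|\operatorname{avg}Q_M(f)-Q(f)|\lesssim(m'\nu)^{-1/2}\big(Q(f)+\nu\|f\|_\kappa^2\big).\tag{4}$$
2. *Each training view has frequency $(1+O(\sqrt{d/n}))/q$ in its class. If it lies outside the training class $M_l$, then $\frac qk\sum_{u>s}\bar\chi_{\{u\}}(M_l)z_u\le\frac12$.*
3. *$\Psi^\top\Psi=\Lambda_0^{1/2}(I+\mathcal E)\Lambda_0^{1/2}$ with $\|\mathcal E\|\le1/m$.*
4. *For coefficients $c$ on the training views, $\|\Lambda_0^{1/2}\sum_zc_z\chi(z)\|\gtrsim\|c\|$. For $f\in\mathcal V$ and any $f_0$,*
$$\mathbb E(f-f_0)^2+\|f\|_\kappa^2/m\lesssim\hat{\mathbb E}(f-f_0)^2+\|f_0\|_\kappa^2/m.\tag{5}$$
5. *On a subspace of $\mathcal V$ of codimension $\lesssim m^{1-\delta}$, we have $\operatorname{Var}f\gtrsim m^{-1-\delta}\|f\|_\kappa^2$.*

We work on this event from now on. It does not depend on the regularization. The constant $K$ is chosen last, and no hidden factor depends on it.

## 5 Properties of Minima

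For $0\le\omega\le d^2$ define
$$\tilde\mu_S=\big(1/\mu_S+\omega(1-\beta_S)\big)^{-1},\qquad\Lambda=\operatorname{diag}(\tilde\mu_S),\qquad\phi=\Lambda^{1/2}\chi.$$
Note that $\mu_S\lesssim\tilde\mu_S\le\mu_S$. The next lemma changes coordinates, reusing the letters $A$ and $B$.

**Lemma 7 (Normal Form).** *There is a symmetric $J$ with $\|J-I\|\lesssim m^{-1/2}+n^{-1/2}$ such that, after rescaling $r$, every minimizer has the form*
$$r=B\phi,\qquad\hat y=\sqrt m\,W\phi,\qquad W=AB.$$
*Here $W$ minimizes $L(W)+\lambda\|WJ\|_*$, and $A^\top A=BJ^2B^\top$. Moreover $N:=\|WJ\|_*=\|A\|_F^2=\|BJ\|_F^2$.*

Define the Fourier energies $E_S=\|\hat r(S)\|^2$ and $F_S=\tilde\mu_S\|We_S\|^2$. Put $E(\mathcal T)=\sum_{S\in\mathcal T}E_S$ and $E=\sum_{S\ne\emptyset}E_S$. The mean margin is $\bar t=\tilde{\mathbb E}[\hat y_l-\frac1{m-1}\sum_{j\ne l}\hat y_j]$.

**Lemma 8 (Basic Bounds).** *For every vector $y$ and collection of sets $\mathcal T$,*
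$$\|B^\top By\|\le2\|Wy\|,\qquad E(\mathcal T)^2\le4\sum_{S\in\mathcal T}\mu_S\sum_{S\in\mathcal T}F_S,\tag{6}$$
$$\bar t^{\,2}\le(1+o(1))NE+\tilde O(N^2/m).\tag{7}$$
*For the square loss, $L\le1/5$ implies $\bar t\ge1/10$ and $\lambda\le2d$. Whenever $\lambda\le2d$, putting $R=\min(m,\lambda^{-2/3})$ gives*
$$L\lesssim1/R,\qquad N\lesssim\sqrt R,\qquad\|W\Lambda^{1/2}\|_F^2\lesssim1/R,\qquad\|W\|_F^2\lesssim m/R.\tag{8}$$

### 5.1 Square Loss with Moderate Weight Decay

Let $\xi_S=\sqrt{\beta_S\tilde\mu_S}$, and let $\vartheta\in(0,1]$ be the unique solution of
$$\vartheta+\sum_S\beta_S(\vartheta-\lambda/\xi_S)_+=1.\tag{9}$$
Put $E_S^*=(\vartheta\xi_S-\lambda)_+$ and $H^*=\operatorname{diag}(E_S^*)$. Call $S$ *active* if $E_S^*>0$. Let $H=\Lambda^{1/2}B^\top B\Lambda^{1/2}$ be the Gram matrix of the Fourier coefficients of $r$.

**Proposition 9 (The Learned Representation).** *If $1/m\le\lambda\le2d$, then*
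$$\|H-H^*\|_*\lesssim\eta^{1/8}R^{-1/2},\qquad\text{where }\eta=\sqrt{R/m}+n^{-1/2}\le m^{-1/6}+d^{-K/2}.$$

**Lemma 10.** *Suppose $\lambda\ge1/m$, $L\le1/5$ and $\omega\le k$. Then $E\gtrsim R^{-1/2}$ and $E(\mathcal I)\le(\alpha+o(1))E$. If also $\lambda\le e^{-\log^3d}$, then $E(\mathcal I)=o(E)$.*

### 5.2 Square Loss with Small Weight Decay

**Lemma 11.** *If $\lambda<1/m$, then $E(\mathcal I)\lesssim m^{-2\delta}R^{-1/2}$ and $E\gtrsim m^{-5\delta/4}R^{-1/2}$.*

### 5.3 Cross-Entropy

**Lemma 12.** *If $\omega\le k$ and $W\ne0$, then $E\gtrsim N$ and $E(\mathcal I)\le(10/q+o(1))E$.*

## 6 Generalization to Unseen Data

The following lemma converts these energy bounds into Theorems 2 and 3. The deductions are in Appendix C.

**Lemma 13.** *Any nonconstant representation with $\sum_i\|r_i\|_\kappa^2\le m^{3/2}E$ satisfies*
$$\frac1{\rho(r)}=\frac{q-1}{2q}\Big(1-\frac{E(\mathcal I)}E\Big)+o(1).$$

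## 7 Conclusion and Discussion

Our example isolates two gaps in the arguments of [DKP21]. For linear manifolds, their weight-shifting step replaces a monomial in $\theta$ by its mean and treats that mean as common to all manifolds. Their model does not assume this. For nonlinear manifolds, their variance penalty has the same small coefficient as $\|B\|_F^2$, so comparison with an invariant network does not force it to be small.

Assuming a common law for $\theta$ does not rescue the nonlinear case. In our family one can let $\theta$ be the view index and let $f$ be a polynomial interpolating the views.

We do not settle three cases.

- The formal statements in [DKP21] fix smaller widths $T$ and $D$ than ours, although their proofs of hashing use only lower bounds on the widths. A narrow layer might enforce hashing by another mechanism.
- We do not treat manifolds that are linear and also have a common law for $\theta$.
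- A ratio near $2$ rules out GSH, but it does not rule out every one-shot classifier built on the representation.

## A Proofs for Section 4

### A.1 Proof of Lemma 4

We have $\bar\chi_S=\chi_S(\zeta)\mathbf 1[\sum_{u\in S}\ell(u)=0]$, which gives orthogonality. It also gives (2), because any two labellings differ by a permutation of the last $k$ coordinates.

For $v\ne0$, the vector $w=((-1)^{\langle\ell(u),v\rangle})_u$ equals $1$ on $[s]$ and is a uniform balanced sign vector elsewhere. Put $\pi_S=\mathbb E_w\chi_S(w)$. Then $\beta_S=(1+(q-1)\pi_S)/q$.

Let $t=|S\setminus[s]|$. Then $\pi_S=0$ for odd $t$, and $\pi_S=(-1)^{t/2}\binom{k/2}{t/2}/\binom kt$ for even $t$. This equals $1$ for $t\in\{0,k\}$. Otherwise $\binom kt\ge\binom{k/2}{t/2}^2$ gives $|\pi_S|\le2/k$. ∎

### A.2 Proof of Lemma 5

**Part 1.** Since $\hat\sigma''(y)=(2\pi\sqrt{1-y^2})^{-1}$, the Taylor coefficients $\hat\sigma_i$ are nonnegative, and are $\Omega((i+1)^{-5/2})$ for even $i$. We have
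$$\kappa_j=(1+b^2)\sum_i\hat\sigma_i\Pr[\operatorname{Bin}(i,1/(1+b^2))=j].$$
As $1+b^2\ge2$, some even $i\le(j+1)(1+b^2)$ makes $j$ a mode of this binomial. A mode has probability at least $1/(i+1)$. Hence $\kappa_j\gtrsim1$ for $j\le d^2$.

Next, $\sum\mu_S=\kappa(1)\le d^2$ and $\mu_S\ge\kappa_{|S|}|S|!\,p^{|S|}\ge e^{-O(d)}$. The last two bounds follow from $\kappa_1\ge1/4$, from $0\le\kappa'\le1/2$, and from $\mu_S=\mathbb E[\kappa(\sum p_uz_u)\chi_S]$.

**Part 2.** For $j\ge k/2$, Hoeffding's inequality gives
$$P_j(S)\le\mathbb E\Big|\sum p_uz_u\Big|^j\le2^{-j}+2e^{-k/8}\le m^{-3}.\tag{10}$$
Put $\nu=p/(kR)>m^{-3}$. Along every path $(S_j)$ of the walk, $P_0(S_0)=1$ and $P_{j+1}(S_{j+1})\ge pP_j(S_j)$. So every path has $\nu\le P_j(S_j)<\nu/p$ at some time $j<k/2$.

For some fixed $j$, therefore, $\mathcal S=\{S:\nu\le P_j(S)<\nu/p\}$ has $P_j$-mass at least $1/k$. Thus $R\le|\mathcal S|\le1/\nu$, and $\mu_S\ge\kappa_j\nu$ on $\mathcal S$.

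**Part 3.** We have $P_j(S)=0$ for $j<|S|$. Fourier inversion in the last $k$ coordinates gives
$$\sum_{S\in\mathcal I}P_j(S)\le2\,\mathbb E\Big|a^2+p'\sum_{u>s}z_u\Big|^j\le2\Big(\frac{1+a^2}2\Big)^j+4e^{-k/8}.$$
Multiply by $\kappa_j$ and sum over $j>i$.

**Part 4.** By (10), walks of length $j\le k/2$ contribute at least half of $\mu_S$. In particular $|S|\le k/2$, so $S\subseteq[s]$.

Fix $u\in S$ and $u'>s$, and condition such a walk on ending at $S$. Coordinate $w$ is chosen $n_w=\mathbf 1_{w\in S}+2y_w$ times, and the counts have probability proportional to $\prod p_w^{n_w}/n_w!$. By symmetry, $y_{u'}$ has mean at most $j/(2k)\le1/4$. When $y_u>y_{u'}$, exchanging these two values increases the probability. So $y_u$ also has mean at most $1/4$.

Thus with conditional probability at least $1/2$, the walk chooses $u$ once and never chooses $u'$. Changing that step to $u'$ is injective and multiplies its probability by $q^2$. Hence $\mu_{S-u+u'}\ge q^2\mu_S/4$.

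Further exchanges cannot decrease $\mu$. Indeed, fix the odd number $t$ of steps spent in the exchanged pair, their positions, and all other steps. The total weight of these $t$ steps changes from $\frac12((p'+p)^t-(p'-p)^t)$ to $\frac12((p'+p)^t+(p'-p)^t)$. Since $\mu$ depends only on the type, the claim follows. ∎

### A.3 Proof of Lemma 6

First include the family in the probability space. With probability $1-o(1)$, it is $\tau$-separated by Hoeffding's inequality, and the training indices are distinct. Given distinct indices, all training and unseen classes are independent. At the end, averaging fixes a family for which the events concerning classes still have probability $1-o(1)$.

**Part 1.** We use matrix Bernstein [Tro12, Theorem 1.4]. If independent centered symmetric matrices $Y_i$ of order $2^d$ satisfy $\|Y_i\|\le U$ and $\|\sum\mathbb EY_i^2\|\le v$, then
$$\Pr\Big[\big\|\textstyle\sum Y_i\big\|\ge t\Big]\le2^{d+1}\exp\big(-t^2/(2v+2Ut/3)\big).$$
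In the coordinates $\hat f(S)/\sqrt{\mu_S}$, the form $Q_M$ is a matrix $0\preceq X_M\preceq d^2I$, with mean $X$. The matrix $(X+\nu I)^{-1/2}X_M(X+\nu I)^{-1/2}$ and its second moment both have norm at most $d^2/\nu$. With probability $1-e^{-d}$, its average therefore deviates by $\lesssim(m'\nu)^{-1/2}$. Take a union bound over dyadic $\nu\in[1/m',1]$. Larger $\nu$ follow from $\nu=1$.

**Part 2.** Both claims follow from Hoeffding's inequality and a union bound. The sum in the second claim has $k/q$ independent signs.

**Part 3.** The matrix $\Psi^\top\Psi$ averages $D$ independent matrices with mean $\Lambda_0$ and expected squared Frobenius norm at most $3(1+b^2)^2$. Since $\min\mu_S\ge m^{-O(1)}$, Chebyshev's inequality suffices for large $K$.

**Part 4.** Distinct views of one class have inner product $a^2$. With high probability, views of different training classes have inner products in $[-1/2,1/2]$. So the training matrix $(\langle x,x'\rangle^{d^2})$ is at least $I/2$ by diagonal dominance. As $\kappa_{d^2}\gtrsim1$, the first claim follows.

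Consequently, any values on the training views have an interpolant whose squared $\kappa$-norm is $\lesssim$ their sum of squares. Add such an interpolant to $f_0$ to match the values of $f$. Since $f\in\mathcal V$ is the minimum-norm interpolant for the finite-width kernel, Part 3 gives
$$\|f\|_\kappa^2\lesssim\|f_0\|_\kappa^2+m\hat{\mathbb E}(f-f_0)^2.$$
Finally, (4) with a suitable $\nu=\tilde O(1/m)$ gives $\mathbb E(f-f_0)^2\le2\hat{\mathbb E}(f-f_0)^2+\tilde O(\|f-f_0\|_\kappa^2/m)$.

**Part 5.** Apply Lemma 5(2) with $R=m^{1+\delta}$, and delete $\mathcal I\cup\{\emptyset\}$ from the resulting collection. By (3), the remainder $\mathcal S$ has at least $m^{1+\delta}/2$ members. On training views define
$$\Gamma_{zz'}=|\mathcal S|^{-1}\sum_{S\in\mathcal S}\chi_S(z)\chi_S(z').$$
Within a class, an off-diagonal entry is an average of the $\pi_S$, so it is at most $2/k$ in absolute value. The block diagonal part is therefore at least $3I/4$.

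Every other entry has mean square $1/|\mathcal S|$. By Markov's inequality, their squares sum to $\lesssim m^{1-\delta}$ with high probability. Hence $c^\top\Gamma c\ge\|c\|^2/2$ on a subspace of codimension $\lesssim m^{1-\delta}$.

For such $c$, put $y=\Lambda_0^{1/2}\sum c_z\chi(z)$. Its restriction to $\mathcal S$ has norm $\gtrsim\|c\|$. Its restriction to $\{S:\mu_S<1/m\}$ has norm $\lesssim\|c\|$. To see the latter, note that (4) gives $\sum_zf(z)^2\lesssim\|f\|_\kappa^2$ over the training views for functions with this Fourier support, and take adjoints.

Thus a $\gtrsim1$ fraction of the norm of $y$ lies on sets with $\mu_S\gtrsim m^{-1-\delta}$. The same holds for $(I+\mathcal E)y$. This is the vector $(\hat f(S)/\sqrt{\mu_S})_S$ of the function $f\in\mathcal V$ with coefficients $c$. So $\mathbb Ef^2\gtrsim m^{-1-\delta}\|f\|_\kappa^2$. Imposing $\mathbb Ef=0$ costs one more dimension. ∎

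## B Proofs for Section 5

### B.1 Proof of Lemma 7

Projecting the rows of the original $B$ onto the span of the training features preserves $L$ and $V_{\rm reg}$. Hence every coordinate of an optimal $r$ lies in $\mathcal V$, and so does every output.

By Lemma 6(3), every function $f=y^\top\phi$ is computed by some row. The least squared norm of such a row is $(1+O(1/m))\|f\|_\kappa^2$. By Lemma 6(1, 2),
$$V_{\rm reg}(f)=\sum_S(1-\beta_S)\hat f(S)^2+\tilde O(m^{-1/2}+n^{-1/2})\|f\|_\kappa^2.$$
So this squared norm plus $\omega V_{\rm reg}(f)$ is a quadratic form $\|Jy\|^2$, with $J$ as stated.

After rescaling the two layers, (1) becomes $L(AB)+\frac\lambda2(\|A\|_F^2+\|BJ\|_F^2)$. For $T\ge m$, the least value of this penalty given $AB=W$ is $\lambda\|WJ\|_*$. This follows from Hölder's inequality and the singular value decomposition. Finally, the stationarity equations $\nabla L\,B^\top=-\lambda A$ and $A^\top\nabla L=-\lambda BJ^2$ give $A^\top A=BJ^2B^\top$. ∎

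### B.2 Proof of Lemma 8

Lemma 7 gives $\|Wy\|=\|JB^\top By\|$. Taking $y=e_S$ yields $E_S\le2\sqrt{\mu_SF_S}$, and (6) follows by Cauchy–Schwarz.

If $\bar A$ is the mean row of $A$, then
$$\bar t=\tfrac m{m-1}\tilde{\mathbb E}\big\langle\sqrt m(A_l-\bar A),\,r-\mathbb Er\big\rangle.$$
By (4), $\tilde{\mathbb E}\|r-\mathbb Er\|^2\le(1+o(1))E+\tilde O(N/m)$. Cauchy–Schwarz gives (7).

Now consider the square loss. Write $t_W(z)=\sqrt m(W\phi(z))_l$ for the output at the true class. Differentiation gives
$$-\langle\nabla L(W),Z\rangle=\tilde{\mathbb E}\Big[\Big(1-t_W+\frac{t_W}{m-1}\Big)t_Z\Big]-\frac m{m-1}\tilde{\mathbb E}\langle W\phi,Z\phi\rangle.\tag{11}$$
Jensen's inequality gives $L\ge(1-\bar t)^2/4$, so $L\le1/5$ implies $\bar t\ge1/10$ and $W\neq0$. Also $\lambda N\le L(0)-L(W)\le\tilde{\mathbb E}t_W\le2dN$, so $\lambda\le2d$.

For (8), note that $R\gtrsim1$, and take $\mathcal S$ from Lemma 5(2) at scale $\max(R,1)$. Compare with the outputs
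$$\hat y_l=\sum_{S\in\mathcal S}\bar\chi_S(M_l)\chi_S\Big/\sum_{S\in\mathcal S}\beta_S.$$
By (2), these equal $1$ on their own classes, with $\mathbb E\hat y_l^2\lesssim1/R$ and $\|\hat y_l\|_\kappa\lesssim1$. By (4), their loss is $\lesssim1/R$. Their matrix has Frobenius norm $\lesssim1$ and rank $\lesssim R$. Thus $L+\lambda N\lesssim1/R+\lambda\sqrt R$.

Exact interpolation, available by Lemma 6(4), similarly gives
$$L+\lambda N\lesssim\lambda\sqrt m.\tag{12}$$
Use the first bound if $\lambda\ge m^{-3/2}$, and (12) otherwise. This proves the bounds on $L$ and $N$. Then $\hat{\mathbb E}\|W\phi\|^2\lesssim L+1/m\lesssim1/R$, and (5) with $f_0=0$ gives the rest. ∎

### B.3 Proof of Proposition 9

**A candidate and a certificate.** On the collection $\mathcal S$ just used, $\lambda/\xi_S\lesssim1/R$. So (9) gives $\vartheta\lesssim1/R$. Active sets have $\tilde\mu_S\ge\lambda^2/\vartheta^2\gtrsim1/R$, so there are $\lesssim R$ of them. Define
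$$g_S=\min(1,\vartheta\xi_S/\lambda),\qquad G_{lS}=\frac{g_S\bar\chi_S(M_l)}{\sqrt{m\beta_S}},\qquad\Delta=\Lambda^{-1}H^*,\qquad W^*=G\Delta.$$
For a vector $y$, the function $f=\sum_Sy_Sg_S\chi_S/\sqrt{\beta_S}$ has $\|f\|_\kappa^2\lesssim R\|y\|^2$ and $\|Gy\|^2=\operatorname{avg}_l(\mathbb E_{M_l}f)^2$. Applying (4) with $\nu=1/R$ gives
$$\|G^\top G-\operatorname{diag}(g_S^2)\|\lesssim\eta.\tag{13}$$

Put $\Lambda_+=\Lambda+I/R$. Since $\Delta_{SS}\sqrt{\tilde\mu_S}\le\vartheta$, we have
$$\operatorname{tr}\Delta\lesssim\sqrt R,\quad\|W^*\|_F\lesssim1,\quad\|W^*\Lambda_+^{1/2}\|\lesssim1/R,\quad\|W^*\Lambda_+^{1/2}\|_F\lesssim R^{-1/2}.\tag{14}$$
By (2) and (9), $t_{W^*}=1-\vartheta$ on every training view.

**The gradient at the candidate.** Let $\hat L$ be the loss with $\tilde{\mathbb E}$ replaced by $\hat{\mathbb E}$. By (4), (8) and (14), both $W$ and $W^*$ have loss $\lesssim1/R$. So the replacement changes their losses by $\lesssim\eta/R$.

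Put $Z=W-W^*$. By (4), $\hat{\mathbb E}\phi\phi^\top-\Lambda=\Lambda_+^{1/2}X\Lambda_+^{1/2}$ with $\|X\|\lesssim\eta$. Using $\|\Lambda_+^{1/2}-\Lambda^{1/2}\|\le R^{-1/2}$, (8) and (14), we obtain
$$\big|\hat{\mathbb E}\langle W^*\phi,Z\phi\rangle-\langle W^*\Lambda,Z\rangle\big|\lesssim\eta\big(R^{-1/2}\|Z\Lambda^{1/2}\|_F+R^{-3/2}\|Z\|_*\big)\lesssim\eta/R.$$
The identity $\vartheta\xi_S=E_S^*+\lambda g_S$ gives $\vartheta\hat{\mathbb E}t_Z=\langle W^*\Lambda+\lambda G,Z\rangle$. The remaining terms in (11) are $\lesssim1/m\le\eta/R$. Therefore
$$-\langle\nabla\hat L(W^*),Z\rangle=\lambda\langle G,Z\rangle+\tilde O(\eta/R).$$

**Comparing objectives.** The quadratic remainder of $\hat L$ is at least $\frac12\hat{\mathbb E}\|Z\phi\|^2$. By (13), both $\langle G,W^*\rangle$ and $\|W^*J\|_*$ equal $(1+\tilde O(\eta))\operatorname{tr}\Delta$. Optimality of $W$ now gives
$$\tfrac12\hat{\mathbb E}\|Z\phi\|^2+\lambda\big(N-\langle G,W\rangle\big)\le\tilde O(\eta/R).$$
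Expanding the square shows that $\|B-A^\top G\|_F^2\le2(N-\langle G,W\rangle)+\tilde O(\eta N)$. Combining these bounds, and applying (5) to the rows of $W$ and $W^*$, yields
$$\|B-A^\top G\|_F^2\lesssim\eta\sqrt R,\qquad\|Z\Lambda^{1/2}\|_F^2\lesssim\eta/R.\tag{15}$$

**The Gram matrix.** By (6) and (8), $\operatorname{tr}H=\|B\Lambda^{1/2}\|_F^2\lesssim R^{-1/2}$. Since $g_S=1$ on active sets,
$$B^\top B-\Delta=(B-A^\top G)^\top B+G^\top Z+\big(G^\top G-\operatorname{diag}(g_S^2)\big)\Delta.$$
Let $P$ project onto the sets with $\tilde\mu_S\le\eta^{-1/2}/R$. Multiply this identity by $P\Lambda^{1/2}$ on the left and $\Lambda^{1/2}$ on the right. Using $\|XY\|_*\le\|X\|_F\|Y\|_F$ on the three terms gives
$$\|P(H-H^*)\|_*\lesssim(\eta^{1/4}+\eta^{1/2}+\eta)R^{-1/2}.$$

The remaining sets form a collection $\mathcal T$ of size $\lesssim\eta^{1/2}R$. By (14) and (15), $\sum_{\mathcal T}F_S\lesssim\eta^{1/2}/R$. So (6) gives $E(\mathcal T)\lesssim\eta^{1/4}R^{-1/2}$, and
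$$\|(I-P)H\|_*\le\sqrt{E(\mathcal T)\operatorname{tr}H}\lesssim\eta^{1/8}R^{-1/2}.$$
Finally, $\|(I-P)H^*\|_*\le\vartheta\sum_{\mathcal T}\sqrt{\mu_S}\lesssim\eta^{1/4}R^{-1/2}$. ∎

### B.4 Proof of Lemma 10

Here $N\lesssim\sqrt R\le m^{1/3}$, so (7) gives $E\gtrsim R^{-1/2}$. For large $K$, Proposition 9 gives $\|H-H^*\|_*=o(E)$. It suffices to bound the energies $E_S^*$.

Let $S\in\mathcal I$ be active. Then $\mu_S\gtrsim m^{-2/3}$, so Lemma 5(4) applies and $S\subseteq[s]$. We have $\omega\le k\le1/(q^2p)\le1/(2q^2\mu_S)$. So every $S'\not\subseteq[s]$ of the same size satisfies
$$\tilde\mu_{S'}\ge q^2\mu_S/5,\qquad\xi_{S'}^2\ge q\mu_S/10\ge\xi_S^2.$$
Among sets of this size $j$, the subsets of $[s]$ therefore have the smallest energies. Their share is at most $\binom sj/\binom dj\le\alpha$. Summing over $j$ proves the first bound.

For the second, let $i=\lfloor\log R/(2\log(d+1))\rfloor=\Omega(\log^2d)$. At most $\sqrt R$ sets have size at most $i$, and $\lesssim R$ sets are active. Cauchy–Schwarz and Lemma 5(3) give
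$$\sum_{S\in\mathcal I}E_S^*\le\vartheta\sum_{S\in\mathcal I\text{ active}}\sqrt{\mu_S}\lesssim R^{-1/2}\big(R^{-1/4}+e^{-c_1i/2}\big).$$
The last factor decays faster than every power of $d$. ∎

### B.5 Proof of Lemma 11

Here $m^{2/3}\le R\le m$ and $\lambda\le R^{-3/2}$.

**No output direction dominates.** Optimality implies $\|\nabla L(W)\|\le\lambda\|J\|\le2\lambda$. Row $l$ of the gradient is a combination of training features. For a view $z$ of class $l$, the coefficient of $\phi(z)$ has size $\Theta(|1-t_W(z)|/\sqrt m)$. Lemma 6(4) therefore gives $|1-t_W(z)|\lesssim\lambda\sqrt m$ on all training views.

Fix a unit vector $u\in\mathbb R^m$ and put $f=u^\top W\phi\in\mathcal V$. Replacing $W$ by $(I-tuu^\top)W$, for $0\le t\le1$, does not increase the penalty. So (11) is nonnegative at $Z=uu^\top W$. Here $t_Z=\sqrt m\,u_lf$ and $\tilde{\mathbb E}\,mu_l^2=1$. Cauchy–Schwarz gives
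$$\tilde{\mathbb E}f^2\lesssim(\lambda\sqrt m+1/m)\sqrt{\tilde{\mathbb E}f^2}.$$
By (5), $\mathbb Ef^2\lesssim m/R^3\le m^{-1/3}/R$. As $u$ was arbitrary, $F_S\lesssim m^{-1/3}/R$ for every $S$.

**The invariant energy is small.** Apply (6) separately to the members of $\mathcal I$ of size at most $c_2d$ and to the rest. There are at most $m^{1/6}$ of the former. For the latter use (3) and (8). This gives
$$E(\mathcal I)\lesssim(m^{-1/12}+m^{-2\delta})R^{-1/2}.$$

**The total energy is large.** By (8), $L=o(1)$, so $\bar t\ge1/10$. If $N\le m^{1/2-\delta/8}$, then (7) gives $E\gtrsim1/N\gtrsim R^{-1/2}$.

Otherwise (8) gives $R\gtrsim m^{1-\delta/4}$, and (6) gives $\|B^\top B\|_F\le2\|W\|_F\lesssim m^{\delta/8}$. Let $\Pi$ project onto $\{y:y^\top\phi\in\mathcal V\}$, so that $B=B\Pi$. Let $\Lambda^\circ$ be $\Lambda$ with its $\emptyset$ entry set to zero. By Lemma 6(5) and the min–max principle,
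$$\Pi\preceq\tilde O(m^{1+\delta})\,\Pi\Lambda^\circ\Pi+\Pi'$$
for a projection $\Pi'$ of rank $\lesssim m^{1-\delta}$. Taking the trace against $B^\top B$ yields
$$N\lesssim m^{1+\delta}E+m^{1/2-3\delta/8}.$$
The last term is polynomially smaller than $N$. Hence $E\gtrsim m^{-1/2-9\delta/8}\gtrsim m^{-5\delta/4}R^{-1/2}$. ∎

### B.6 Proof of Lemma 12

Jensen's inequality gives $L(W)\ge\log(1+(m-1)e^{-\bar t})$. Since $L(W)<L(0)=\log m$, we have $\bar t>0$. Compare with the outputs
$$\hat y_l(z)=\frac{2\bar tq}k\sum_{u>s}\bar\chi_{\{u\}}(M_l)z_u .$$
By Lemma 6(2), all their margins are at least $\bar t$, so their loss is at most $L(W)$.

For $u>s$ we have $1/\tilde\mu_{\{u\}}\le5/p'$. So the comparison matrix has rank at most $k$ and squared Frobenius norm at most $20\bar t^{\,2}q/(kp')$. Optimality gives $N^2\le(20+o(1))\bar t^{\,2}q/p'$.

By (7), $E\ge(1-o(1))\bar t^{\,2}/N\ge(1-o(1))Nqp/20$. Lemma 5(1, 4) gives $\mu_S\le p/2$ throughout $\mathcal I$. Hence $E(\mathcal I)\le(1+o(1))Np/2$. ∎

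## C Proofs for Section 6 and the Main Theorems

**Proof of Lemma 13.** Subtract $\mathbb Er$ from $r$, and apply (4) to the unseen classes with $\nu=1$. The errors are $\lesssim m^{-2}\sum_i\|r_i\|_\kappa^2$, hence $o(E)$. By Lemma 4,
$$\operatorname{avg}V_M(r)=\sum_S(1-\beta_S)E_S+o(E)=(1-1/q)(E-E(\mathcal I))+o(E).$$
Likewise $\operatorname{avg}\mathbb E_M\|r\|^2=E+o(E)$. Polarizing (4) against the constant function gives $\|\operatorname{avg}\mathbb E_Mr\|^2=o(E)$. So the mean squared distance over all pairs of unseen classes is $2E+o(E)$. Removing the $O(m^{-4})$ fraction of equal pairs changes this by $o(E)$. ∎

**Proof of Theorem 2.** We have $\sum_i\|r_i\|_\kappa^2\le\|B\|_F^2\le2N$. Thus (8) and Lemmas 10–12 verify the hypothesis of Lemma 13 and give the ratio bounds in (a)–(c). In (b), $L=o(1)$ follows from (8). For (d), apply Lemma 13 to $r(x)=x$, which has $E=1$ and $E(\mathcal I)=a^2$.

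For the last claim of (a), put $X=B^\top B-\Delta$ and $V^*=\sum_S(1-\beta_S)E_S^*=\Theta(E)$. By (2), every class has
$$V_M(r)-V^*=\operatorname{tr}(X\operatorname{Cov}_M\phi).$$
By (4), the average unseen covariance is at most $\Lambda'=\Lambda+\tilde O(m^{-2})I$. Splitting $\Lambda'^{1/2}X\Lambda'^{1/2}$ into its positive and negative parts gives
$$\operatorname{avg}|V_M(r)-V^*|\le\|\Lambda'^{1/2}X\Lambda'^{1/2}\|_*\le\|H-H^*\|_*+\tilde O(\sqrt R/m)=o(E).$$
Markov's inequality proves the claim.

For the last claim of (b), let $\lambda\to0$. By (12), $N$ stays bounded and the outputs converge to the labels on every training view. Put $y=\phi(z)-\phi(z')$. For views of the same class, $Wy\to0$, so $By\to0$ by (6). For different classes, $\|By\|\ge\|Wy\|/\sqrt N$ stays bounded away from zero. ∎

**Proof of Theorem 3.** Take $\omega=16/p=O(k)$. Outside $\mathcal I\cup\{\emptyset\}$,
$$\xi_S^2\le\frac{\beta_S}{\omega(1-\beta_S)}\le\frac p{16},$$
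whereas $\xi_{\{1\}}^2\ge p/4$. Set
$$\vartheta=\Big(1+\sum_S\beta_S\big(1-\sqrt p/(4\xi_S)\big)_+\Big)^{-1},\qquad\lambda=\vartheta\sqrt p/4 .$$
These solve (9). The sum has $\lesssim1$ nonzero terms, so $1\ge\lambda\gtrsim1$. Only members of $\mathcal I\cup\{\emptyset\}$ are active, and $E^*_{\{1\}}\ge\lambda$. Proposition 9 gives $E\gtrsim1$ and $E(\mathcal I)=(1-o(1))E$. Since $N\lesssim1$, Lemma 13 gives $1/\rho(r)=o(1)$. ∎
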